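\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Gau}{\mathrm{Gau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\allowdisplaybreaks

\begin{document}

\title[Numerical rank deficiency for growing corank]{Numerical rank deficiency of rectangular random matrices for growing corank}
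\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 60F10}

\begin{abstract}
Let $A$ be an $N\times n$ matrix whose entries are i.i.d.\ copies of a bounded random variable $\xi$ of variance $\sigma^2>0$, with $n/N\to y\in(0,1)$. For every level $0<x<(1-\sqrt y)^2$ and every $k\to\infty$ with $k=o(n)$, we prove that
\[
\PP\big(A\text{ has at least $k$ singular values}\le\sigma\sqrt{xN}\big)=e^{-(\I_\xi(x)+o(1))kN}.
\]
The rate $\I_\xi$ is given by a variational formula. It equals the Gaussian rate near the spectral edge, and its limit at $0$ is determined by the largest atom of $\xi$. For Bernoulli($p$) entries we find the rate explicitly, at all levels if $p\le1/6$ and at small levels if $p<1/2$. In the corresponding ranges we also obtain the optimal small ball exponent for projections of a Bernoulli vector.
\end{abstract}

\maketitle

\section{Introduction}

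An $n\times n$ matrix with independent Bernoulli($p$) entries, $p\le1/2$, has corank at least $k$ as soon as $k$ of its columns vanish. Much work has gone into showing that no other mechanism is exponentially more likely, that is,
\begin{equation}\label{eq:corank}
\PP(\corank A\ge k)=(1-p+o(1))^{kn}.
\end{equation}
After the exponential bound of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, this was proved by Tikhomirov \cite{Ti} for $k=1$, by Jain, Sah and Sawhney \cite{JSS} for fixed $k$, and by Song and Wang \cite{SW} for $k=o(\sqrt{\log n})$. Bounds of the form $e^{-ckn}$ in wider ranges are due to Rudelson \cite{Ru}, to Hunter, Kwan, Sauermann and Sawhney \cite{HKSS}, and to Polavarapu \cite{Po}.

The step that lets $k$ grow in \cite{SW} is a small ball estimate. If $X$ is a Bernoulli($p$) vector and $P$ is an orthogonal projection of rank $k$, then
\begin{equation}\label{eq:SW}
\PP\big(\|PX\|_2\le\delta\sqrt k\big)\le(1-p+\varepsilon)^k
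\end{equation}
for some $\delta=\delta(p,\varepsilon)>0$ that does not depend on $k$. This estimate concerns approximate linear relations, which suggests a question that \eqref{eq:corank} does not address. What is the exact exponential cost of $k$ approximate relations at a fixed positive tolerance? In other words, what are the large deviations of the \emph{numerical} rank?

For a square matrix, a positive proportion of the singular values typically lies below any fixed multiple of $\sqrt n$, so the question belongs to rectangular matrices. Throughout the paper, $\xi$ is a bounded random variable of variance $\sigma^2>0$, and $A$ is an $N\times n$ matrix of independent copies of $\xi$, where
\[
n\to\infty,\qquad n/N\to y\in(0,1),\qquad a:=(1-\sqrt y)^2 .
\]
Let $\corank_xA$ be the number of singular values of $A$ that are at most $\sigma\sqrt{xN}$. Thus $\corank_xA\ge k$ exactly when $A$ is within $\sigma\sqrt{xN}$, in operator norm, of a matrix of rank at most $n-k$. Since $a$ is the lower edge of the Marchenko--Pastur law, the relevant range is $0<x<a$.

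The geometric theory bounds such probabilities with unspecified constants in the exponent. See \cite{LPRT,RV09} for the smallest singular value of a rectangular matrix, and \cite{Ng,PF} for intermediate singular values. Exact rates for the smallest singular value were computed for Gaussian entries in \cite{KP}. Fey, van der Hofstad and Klok \cite{FHK} studied them for other entries when $n$ is fixed or $n=o(N/\log\log N)$.

More is known about the largest eigenvalue. Guionnet and Husson \cite{GH} showed that sign matrices have the Gaussian rate there. Cook, Ducatez and Guionnet \cite{CDG} treated a wide class of subgaussian Wigner matrices and found a transition caused by localization of the eigenvector. Husson and McKenna \cite[Remark 2.17]{HM} pointed out that at the lower edge even sign matrices cannot have the Gaussian rate. These large deviation results concern a single outlier. We know of no earlier exact rate, at a positive tolerance and for growing $k$, for a discrete distribution.

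We obtain this rate for every bounded distribution and every sublinear growth of $k$. For $0<x<a$ and $\ell\ge0$, put
\begin{equation}\label{eq:K}
K_x(\ell)=\frac12\int_x^{\max(x,\ell)}\Big(\frac1t-1-\frac{y}{t-x}\Big)_+dt .
\end{equation}
The value $\I_{\Gau}(x):=K_x(1)$ is the rate for the smallest singular value of a real Gaussian matrix; see \eqref{eq:gauss}. Let $\mu$ be the law of $(\xi-\E\xi)/\sigma$. For a probability measure $\nu$ on $\R^m$, let $D(\nu)$ be its relative entropy with respect to $\mu^{\otimes m}$, and let $\lambda_1(\nu)\le\dots\le\lambda_m(\nu)$ be the eigenvalues of its covariance matrix. Define
\begin{equation}\label{eq:rate}
\I_\xi(x)=\inf\frac1r\Big(D(\nu)+\sum_{j=1}^rK_x(\lambda_j(\nu))\Big),
\end{equation}
where the infimum is over all $m\ge r\ge1$ and all $\nu$ on $\R^m$ with $D(\nu)<\infty$.

\begin{theorem}\label{thm:main}
Let $\xi$ be bounded and non-constant, $y\in(0,1)$ and $x\in(0,a)$. If $k\to\infty$ and $k=o(n)$, then
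\[
\PP(\corank_xA\ge k)=\exp\big(-(\I_\xi(x)+o(1))kN\big).
\]
The upper bound holds for all $1\le k=o(n)$. The function $\I_\xi$ is continuous and positive on $(0,a)$, and it equals $\I_{\Gau}$ on some interval $[x_1,a)$ with $x_1<a$. Moreover,
\[
\lim_{x\downarrow0}\I_\xi(x)=\log\frac1\rho\in(0,\infty],\qquad\text{where }\rho=\sup_t\PP(\xi=t).
\]
\end{theorem}

\begin{remark}
The function $\I_{\Gau}$ is analytic and tends to infinity at $0$. Hence $\I_\xi$ is not analytic whenever $\xi$ has an atom: the universal regime ends at a phase transition. Also, a diagonal argument shows that $-(\alpha nN)^{-1}\log\PP(\corank_xA\ge\alpha n)$ tends to $\I_\xi(x)$ when $n\to\infty$ and then $\alpha\downarrow0$.
\end{remark}

The infimum in \eqref{eq:rate} runs over measures in all dimensions. For biased Bernoulli entries we can evaluate it. Write $\kl(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

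\begin{theorem}\label{thm:bern}
Let $\xi$ be Bernoulli$(p)$ with $0<p<1/2$, and let $y\in(0,1)$. There is $x_0=x_0(p,y)\in(0,a]$, with $x_0=a$ if $p\le1/6$, such that for $0<x<x_0$ and all $1\le k=o(n)$,
\[
-\frac1{kN}\log\PP(\corank_xA\ge k)\longrightarrow\min_{0\le q\le p}\Big\{\kl(q\|p)+K_x\Big(\frac{q(1-q)}{p(1-p)}\Big)\Big\}.
\]
\end{theorem}

The zero columns behind \eqref{eq:corank} are thus replaced by $k$ columns of density $q$. Near the edge the optimum is $q=p$, which corresponds to thinning no column. The same argument gives the exact form of \eqref{eq:SW}.

\begin{theorem}\label{thm:ball}
Let $0<p<1/2$. There is $q_0=q_0(p)\in(0,p]$, with $q_0=p$ if $p\le1/6$, with the following property. Let $X\in\{0,1\}^n$ have independent Bernoulli$(p)$ coordinates, and let $P$ be an orthogonal projection of rank $k\ge1$. Then for $0\le q\le q_0$,
\[
\sup_{w\in\R^n}\PP\big(\|PX-w\|_2^2\le kq(1-q)\big)\le e^{-k\kl(q\|p)} .
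\]
Coordinate projections attain this bound up to a factor $e^{o(k)}$ as $k\to\infty$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} covers $p=1/2$ and sign matrices, but the formula of Theorem \ref{thm:bern} fails there for small $x$. Indeed, for $0<q<1/2$, two fair bits that disagree with probability $2q(1-q)$ have the covariance eigenvalue $q(1-q)$, at a cost smaller than $\kl(q\|1/2)$. Away from the edge, we do not evaluate \eqref{eq:rate} for $p=1/2$, nor for $x\ge x_0$ when $1/6<p<1/2$. We make no claim about square matrices.
\end{remark}

\subsection{Proof Strategy and Main Innovations}
Formula \eqref{eq:rate} describes a deviation in two stages. First, $O(k)$ columns adopt an atypical joint law, which costs $D$ and creates directions of small variance. Then the remaining columns deviate as Gaussian columns would, and turn a direction of variance $\ell$ into an outlier below $x$ at cost $K_x(\ell)$.

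For the upper bound, we add Gaussian noise to the $k$ lowest singular vectors and integrate over the resulting test matrices. This is a variant of the spherical integral method of \cite{GH}; see \cite{HK} for spherical integrals of growing rank. The idea of separating the localized part of an eigenvector inside such an integral is taken from \cite{CDG}.

Two difficulties arise from the growth of $k$. The Gaussian comparison concerns quantities of size $e^{-ck}$, so the additive error of a central limit theorem is too large. We show that Lindeberg's replacement has a small multiplicative error, in any dimension, once one takes a supremum over centers. Next, the best test matrix depends on the covariance of the atypical columns, and that covariance depends on the test matrix. We resolve this with a Gram--Schmidt construction and Brouwer's theorem. The convexity that this requires comes from tensor powers.

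For the lower bound, we plant a random subspace and show that the matrix reveals much information about it. That information is subtracted from the cost of planting.

Finally, Theorems \ref{thm:bern} and \ref{thm:ball} follow from a lower bound for the relative entropy of a measure on $\{0,1\}^m$ in terms of its covariance spectrum. We prove it one coordinate at a time, by interlacing.

\medskip
\textbf{Organization of this paper.} Sections \ref{sec:not} and \ref{sec:pre} fix notation and collect standard tools. Section \ref{sec:comp} proves the entropy inequalities. Section \ref{sec:upper} gives the upper bound and Section \ref{sec:lower} the lower bound. The theorems are deduced in Section \ref{sec:proof}. A lemma on spiked covariance matrices is proved in the appendix.

\section{Notation}\label{sec:not}

We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\HS}$, $\|\cdot\|_*$ for the operator, Hilbert--Schmidt and trace norms. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of symmetric matrices are listed in increasing order, and $\preceq$ is the positive semidefinite order. A scalar added to a matrix stands for a multiple of the identity. The $i$-th row of $U$ is $U_i$, and $U_S$ is the submatrix of rows indexed by $S$. An \emph{isometry} is a matrix with orthonormal columns, and $\one$ is the all-ones vector.

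The letter $\zeta$ denotes a vector with independent coordinates of law $\mu$, unless another law is specified. We fix $b\ge1$ such that $\mu$ is supported in $[-b,b]$, and put $\vartheta=\E\xi/\sigma$. The rows of $A/\sigma$ are then copies of $\zeta+\vartheta\one$. We set
\[
W=A^\top A/(\sigma^2N),
\]
so that $\corank_xA\ge k$ means $\lambda_k(W)\le x$. Constants $c,C$ may depend on $\xi,x,y$, but never on $n$ or $k$.

\section{Preliminaries}\label{sec:pre}

Let $\MP$ be the Marchenko--Pastur law of ratio $y$, supported on $[a,(1+\sqrt y)^2]$. Put
\[
\m(z)=\int\frac{d\MP(t)}{t-z},\qquad\Omega(x)=\int\log(t-x)\,d\MP(t).
\]
Recall the equation $1/\m(z)=1/(1+y\m(z))-z$. For $0<x<a$, the polynomial $t^2-(1+x-y)t+x$ has two roots $\ell_\pm=\ell_\pm(x)$, and
\begin{equation}\label{eq:roots}
x<\ell_-<\ell_+<1-y,\qquad\ell_-+\ell_+=1+x-y,\qquad\ell_-\ell_+=x.
\end{equation}
Set $g_\pm=\ell_\pm/x-1$, and let $\bar\ell$ denote the point of $[\ell_-,\ell_+]$ nearest to $\ell$.

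The integrand in \eqref{eq:K} is the positive part of $(t-\ell_-)(\ell_+-t)/(t(t-x))$. So $K_x$ is nondecreasing and Lipschitz, $K_x(\ell)=K_x(\bar\ell)$, and $K_x(\ell_-)=0$. The map $x\mapsto K_x$ is continuous in the supremum norm, and therefore $\I_\xi$ is continuous. By Fatou's lemma,
\begin{equation}\label{eq:blow}
K_x(\ell)\to\infty\quad\text{as }x\downarrow0,\text{ for each fixed }\ell>0.
\end{equation}
Since $(\ell_--x)(\ell_+-x)=xy$, the derivative of $K_x(1)$ in $x$ is $-(\ell_+-\ell_-)/(2x)$. This gives
\begin{equation}\label{eq:gauss}
\I_{\Gau}(x)=\int_x^a\frac{\sqrt{(a-t)((1+\sqrt y)^2-t)}}{2t}\,dt .
\end{equation}

\begin{lemma}\label{lem:identity}
We have $g_-=y\m(x)$, and for $g\in[g_-,g_+]$,
\[
2K_x(x(1+g))=\log(1+g)-xg-y\big(\Omega(x)+1+\log(g/y)\big).
\]
\end{lemma}

\begin{proof}
By the equation for $\m$, the number $x(1+y\m(x))$ is one of $\ell_\pm$. It tends to $0$ as $x\downarrow0$, so by continuity it is $\ell_-$. The two sides of the identity have the same derivative in $g$. It remains to see that the right side vanishes at $g=y\m(x)$. Along this curve, for all $x\in(-\infty,a)$, both of its partial derivatives vanish, and it tends to $0$ as $x\to-\infty$.
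\end{proof}

The next lemma is a standard consequence of the method of Guionnet and Zeitouni \cite{GZ}.

\begin{lemma}\label{lem:bulk}
For every $\kappa>0$ and large $n$, the distribution function of the spectrum of $W$ is uniformly within $\kappa$ of that of $\MP$, except with probability $e^{-c(\kappa)n^2}$.
\end{lemma}

\begin{proof}
By interlacing we may center the entries. For $t\ge0$, the sum of $(s/\sqrt N-t)_+$ over the singular values $s$ is a convex $1$-Lipschitz function of the matrix. By Talagrand's inequality it deviates from its median by $\kappa'n$ with probability at most $4e^{-c\kappa'^2n^2}$. Differences of these functions approximate indicators of half-lines. Now use the Marchenko--Pastur theorem and the continuity of the limiting distribution function.
\end{proof}

Besides the chain rule, convexity and Pinsker's inequality, we use two facts about the relative entropy $\KL$. For bounded $f$ and any event $F$,
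\begin{gather}
-\log\E_Pe^{-f}=\inf_Q\big(\KL(Q\|P)+\E_Qf\big),\label{eq:gibbs}\\
Q(F)\log\frac1{P(F)}\le\KL(Q\|P)+\log2.\label{eq:event}
\end{gather}

Finally, we need a version of the theorem of Baik and Silverstein \cite{BS} on spiked covariance matrices, with $o(N)$ spikes and dependent coordinates. It is proved in the appendix.

\begin{lemma}\label{lem:spike}
Let $n_1/N\to y$ and $1\le k=o(N)$. Let $\Sigma\succeq0$ be an $n_1\times n_1$ matrix with $\|\Sigma\|\le C$ and $\operatorname{rank}(\Sigma-1)\le2k$. Suppose that the random vector $R=R_0+\Delta\in\R^{n_1}$ satisfies
\begin{gather}
\|\E R_0R_0^\top-\Sigma\|=o(1),\qquad\sup_{\|u\|_2=1}\E\langle u,R_0\rangle^4\le C,\qquad\E\|\Delta\|_2^4=o(k^2),\label{eq:h1}\\
\sup_{\|B\|\le1}\E|R^\top BR-\tr B|=o(N).\label{eq:h2}
\end{gather}
Let $\widehat W$ be the average of $N$ independent copies of $RR^\top$. Fix $x\in(0,a)$ and $\varepsilon>0$.
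\begin{enumerate}
\item[(i)] The spectral distribution of $\widehat W$ tends to $\MP$ in probability.
\item[(ii)] If $\lambda_{k_1}(\Sigma)\le\ell_-+o(1)$, then with probability $1-o(1)$ at least $k_1-\varepsilon k$ eigenvalues of $\widehat W$ are at most $x+\varepsilon$.
\item[(iii)] If $v_1,\dots,v_k$ are orthonormal vectors in $\ker(\Sigma-\ell_-)\oplus\ker(\Sigma-\ell_+)$, then $\sum_j\E\,v_j^\top(x-\widehat W)_+v_j=o(k)$.
\end{enumerate}
\end{lemma}

\section{Compressible vectors}\label{sec:comp}

Vectors supported on few coordinates see only the joint law $\nu$ of the corresponding columns. In this section we bound the entropy that $\nu$ must spend on directions of small variance.

We begin with Bernoulli($p$) entries, $p<1/2$, which we do not standardize. Thus $\sigma^2=p(1-p)$. For $0\le t\le1/4$, let $q(t)\in[0,1/2]$ solve $q(1-q)=t$. For $t\ge0$ put
\[
q_t=q(\min(t,\sigma^2)),\qquad J(t)=\kl(q_t\|p).
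\]
Let $D_p(\nu)$ be the relative entropy of a measure $\nu$ on $\{0,1\}^m$ with respect to the Bernoulli($p$) product measure.

\begin{proposition}\label{prop:entropy}
For $0<p<1/2$ there is $\delta_p\in(0,\infty]$, with $\delta_p=\infty$ if $p\le1/6$, such that for every $m$ and every probability measure $\nu$ on $\{0,1\}^m$,
\[
D_p(\nu)\ge\sum_{i:\ \lambda_i(\nu)\le\delta_p}J(\lambda_i(\nu)).
\]
\end{proposition}

We use the following functions of $t>0$:
\[
w(t)=1-2q_t,\qquad\Lambda(t)=\log\frac{1-q_t}{q_t},\qquad\psi(t)=t\Lambda(t),\qquad j(t)=-J'(t)=\frac{\Lambda(t)-\Lambda_p}{w(t)},
\]
where $\Lambda_p=\log\frac{1-p}p>0$. Let $h$ be the binary entropy. The function $q$ is convex. The function $h\circ q$ is increasing and concave, because its derivative is $2\operatorname{artanh}(u)/u$ with $u=\sqrt{1-4t}$. As $j=(h\circ q)'-\Lambda_pq'$ on $(0,\sigma^2]$ and $j=0$ on $[\sigma^2,\infty)$, the function $J$ is convex.

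The first lemma describes the effect of adding one coordinate. Comparing the entropy of a bit with its prediction error is a familiar device; see for example \cite{OS}.

\begin{lemma}\label{lem:step}
Let $\nu$ have full support in $\{0,1\}^m$, and let $\nu'$ be the law of the first $m-1$ coordinates. Let $\Sigma,\Sigma'$ be their covariance matrices, $v=\Sigma_{mm}$, and $d=\det\Sigma/\det\Sigma'\in(0,v]$. Then
\begin{equation}\label{eq:cost}
D_p(\nu)-D_p(\nu')\ge J(d)+\Lambda_p\frac{v-d}{w(d)}.
\end{equation}
Moreover, there is a set $E\subset[0,\infty)$ such that $\omega=1_{[0,d]}-1_E$ vanishes near $0$ and satisfies
\begin{equation}\label{eq:omega}
\int\omega(t)\,dt=-(v-d),\qquad\int\omega(t)\,\frac{dt}t=0,
\end{equation}
and such that, for every integrable $\varphi\ge0$ and $\Phi(t)=\int_t^\infty\varphi$,
\begin{equation}\label{eq:trace}
\tr\Phi(\Sigma)-\tr\Phi(\Sigma')=\int_{[0,\infty)\setminus E}\varphi .
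\end{equation}
\end{lemma}

\begin{proof}
Let $\pi$ be the conditional probability that the last coordinate equals $1$, given the others. The number $d$ is the mean square error of the best affine predictor of that coordinate, so $\E\pi(1-\pi)\le d$. By concavity, $\E h(\pi)\le h(q(d))$. Also $\E\pi\ge q(v)$. Hence
\[
D_p(\nu)-D_p(\nu')=-\log(1-p)+\Lambda_p\E\pi-\E h(\pi)\ge\kl(q(d)\|p)+\Lambda_p\big(q(v)-q(d)\big).
\]
This gives \eqref{eq:cost}, since $q'\ge1/w(d)$ on $(d,v)$.

Let $E$ be the union of $[0,\lambda_1(\Sigma)]$ and the intervals $[\lambda_i(\Sigma'),\lambda_{i+1}(\Sigma)]$ for $i<m$. By interlacing these intervals do not overlap, and \eqref{eq:trace} follows. The length of $E$ is $\tr\Sigma-\tr\Sigma'=v$. For small $s>0$ we have $\int_{E\setminus[0,s]}dt/t=\log(d/s)$. These two facts give \eqref{eq:omega}.
\end{proof}

\begin{lemma}\label{lem:cross}
In the setting of Lemma \ref{lem:step}, let $d\le T\le\infty$ and $j_T=j1_{(0,T]}$. Suppose that $\psi\le\psi(d)$ on $(0,d]$, that $\psi\ge\psi(d)$ on $[d,\infty)$, and that $T\Lambda_p\ge\psi(d)$. Then
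\[
J(0)-\int_Ej_T\le D_p(\nu)-D_p(\nu').
\]
\end{lemma}

\begin{proof}
Put
\[
f(t)=j_T(t)+\frac{\Lambda_p}{w(d)}-\frac{\psi(d)}{t\,w(d)} .
\]
Since $w$ is nonincreasing, $f(t)\le(\psi(t)-\psi(d))/(t\,w(d))\le0$ for $t\le d$. Both inequalities are reversed for $d<t\le T$. For $t>T$, the last hypothesis gives $f(t)\ge0$. As $\omega\ge0$ on $[0,d]$ and $\omega\le0$ elsewhere, $\int f\omega\le0$. By \eqref{eq:omega}, this reads
\[
J(0)-J(d)-\int_Ej_T\le\Lambda_p\frac{v-d}{w(d)} .
\]
Now apply \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
We find $\varphi\ge0$ such that $\Phi(t)=J(t)$ for $t\le\delta_p$, and such that the quantity \eqref{eq:trace} never exceeds $D_p(\nu)-D_p(\nu')$. Induction on $m$ then gives $D_p(\nu)\ge\tr\Phi(\Cov\nu)$ for measures of full support, and by continuity for all measures. Since $\Phi\ge0$, this proves the proposition.

We have $\psi'=\Lambda-1/w$ on $(0,\sigma^2)$ and $\psi'=\Lambda_p$ on $(\sigma^2,\infty)$. If $p\le1/6$, then $w\Lambda\ge\frac23\log5>1$, so $\psi$ is increasing. Lemma \ref{lem:cross} with $T=\infty$ shows that $\varphi=j$ works.

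Now let $p<1/2$ be arbitrary. Fix $T\in(0,\sigma^2/4]$ so small that
\[
J(0)-J(T)\le J(\sigma^2/2),\qquad t\,j(t)\le\Lambda_p\sigma^2/8\quad(0<t\le T).
\]
The function $\psi$ increases near $0$, tends to $0$ there, and satisfies $\psi(t)\ge\Lambda_pt$. So there is $d_0\in(0,T]$ such that Lemma \ref{lem:cross} applies whenever $d\le d_0$. Set
\[
\varphi(t)=j_T(t)+\frac{\Lambda_pd_0}{4t}\,1_{[\delta_p,d_0/2]}(t),
\]
where $\delta_p>0$ is chosen so that the second term has integral $J(T)$. Then $\int\varphi=J(0)$, and $\Phi=J$ on $[0,\delta_p]$.

If $d\le d_0$, the required bound follows from Lemma \ref{lem:cross} and $\varphi\ge j_T$. Suppose that $d>d_0$. The function $(1/t-1/d)\omega(t)$ is nonnegative, so \eqref{eq:omega} gives
\begin{equation}\label{eq:gaps}
\int_{[0,d/2]\setminus E}\frac{dt}t\le2\int\Big(\frac1t-\frac1d\Big)\omega(t)\,dt=\frac{2(v-d)}d .
\end{equation}
Thus the second term of $\varphi$ contributes at most $\Lambda_p(v-d)/2$ to \eqref{eq:trace}. If $d\le\sigma^2/2$, the first term contributes at most $J(0)-J(T)\le J(d)$. If $d>\sigma^2/2$, then $T\le d/2$, and by \eqref{eq:gaps} the first term contributes at most $\Lambda_p(v-d)/2$. In both cases the total is at most $J(d)+\Lambda_p(v-d)$, and \eqref{eq:cost} completes the proof.
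\end{proof}

For a general bounded $\xi$, two cruder estimates suffice to describe the two ends of the rate function.

\begin{proposition}\label{prop:general}
The following bounds hold for all $m$ and all $\nu$ on $\R^m$ with $D(\nu)<\infty$.
\begin{enumerate}
\item[(i)] $D(\nu)\ge c\sum_j(1-\sqrt{\lambda_j(\nu)})_+^2$, where $c>0$ depends only on $\xi$.
\item[(ii)] For each $\rho'\in(\rho,1)$ there is $\delta=\delta(\xi,\rho')>0$ such that
\[
D(\nu)\ge\#\{j:\lambda_j(\nu)\le\delta\}\,\log(1/\rho').
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write a sample of $\nu$ as $f+e$, where $f_i$ is the conditional mean of coordinate $i$ given the earlier ones. The matrix $\Cov e$ is diagonal. The chain rule and Pinsker's inequality give
\[
\E\|f\|_2^2+\|1-\Cov e\|_{\HS}^2\le CD(\nu).
\]
If $z_j$ are orthonormal eigenvectors of $\Cov\nu$, the triangle inequality in $L^2$ gives
\[
\big(1-\sqrt{\lambda_j(\nu)}\big)_+\le|z_j^\top(1-\Cov e)z_j|+(\E\langle z_j,f\rangle^2)^{1/2}.
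\]
Square and sum over $j$.

(ii) We use the replication argument of Song and Wang \cite[Section 4]{SW}. Write $\mathcal L(Z,t)=\sup_w\PP(\|Z-w\|_2\le t)$. By \cite[Corollary 1.4]{RV15}, if $Z$ has independent coordinates with $\mathcal L(Z_i,t)\le s$, and $P$ is an orthogonal projection of rank $l$, then $\mathcal L(PZ,t\sqrt l)\le(Cs)^l$ with an absolute constant $C$.

Fix $\rho<\rho_1<\rho_2<\rho'$, and choose $M$ with $C\rho_1^M\le\rho_2^M$. Choose reals $\alpha_1,\dots,\alpha_M$ that are linearly independent over the countable field generated by the atoms of $\mu$. Let $Z=\sum_i\alpha_i\zeta^{(i)}$, where the $\zeta^{(i)}$ are independent copies of $\zeta$. Every atom of $Z_1$ has mass at most $\rho^M$, so $\mathcal L(Z_1,t)\le\rho_1^M$ for some $t>0$. With $t_1=t/\sum_i|\alpha_i|$ we obtain
\[
\mathcal L(P\zeta,t_1\sqrt l)\le\mathcal L(PZ,t\sqrt l)^{1/M}\le\rho_2^{\,l}.
\]
Let $P$ project onto the eigenvectors of $\Cov\nu$ with eigenvalues at most $\delta$, and let $l$ be their number. Under $\nu$, the vector $P\zeta$ is within $t_1\sqrt l$ of its mean with probability at least $1-\delta/t_1^2$. By \eqref{eq:event},
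\[
D(\nu)\ge(1-\delta/t_1^2)\,l\log(1/\rho_2)-\log2 .
\]
Applying this to tensor powers of $\nu$ removes the term $\log 2$. Finally take $\delta$ small.
\end{proof}

\section{Random test subspaces}\label{sec:upper}

This section proves the upper bound in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:upper}
If $x\in(0,a)$ and $1\le k=o(n)$, then
\[
\PP(\lambda_k(W)\le x)\le\exp\big(-(\I_\xi(x)-o(1))kN\big).
\]
\end{proposition}

For a matrix $U$ with $k$ columns, define the smoothed concentration function
\[
L(U)=\sup_{w\in\R^k}\E\exp\big(-\tfrac12\|U^\top\zeta-w\|_2^2\big).
\]
When $U$ has $n$ rows, the independence of the rows of $A$ gives
\begin{equation}\label{eq:anneal}
\E\exp\big(-\tfrac N2\tr U^\top WU\big)\le L(U)^N .
\end{equation}

\begin{lemma}\label{lem:lind}
There are $c,C>0$, depending only on $b$, such that the following hold.
\begin{enumerate}
\item[(i)] Suppose that $\|U_i\|_2\le\eta\le c$ for all $i\notin S$, and let $G=U_{S^c}^\top U_{S^c}$. Then
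\[
\log L(U)\le\log L\big(U_S(1+G)^{-1/2}\big)-\tfrac12\log\det(1+G)+C\eta\|U\|_{\HS}^2 .
\]
\item[(ii)] If $\|\Delta\|<1/(2b)$, then $\log L(U+\Delta)\le\log L(U)+b\|\Delta\|(\|U\|_{\HS}^2+k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For any random vector $Z\in\R^k$, put $f(w)=\E e^{-\|Z-w\|_2^2/2}$ and $M=\sup f$. For a unit vector $v$,
\[
\E\big[\cosh\langle v,Z-w\rangle\,e^{-\|Z-w\|_2^2/2}\big]=\tfrac{\sqrt e}2\big(f(w+v)+f(w-v)\big)\le\sqrt e\,M .
\]
The derivatives of $f$ in direction $v$ are given by the same expectation with Hermite polynomials in place of $\cosh$. So the first three are bounded by $CM$ everywhere.

Let $\gamma$ be a standard Gaussian variable and let $\|u\|_2\le c$. Taylor's formula gives
\[
|\E f(w-\zeta_1u)-\E f(w-\gamma u)|\le CM\|u\|_2^3,\qquad|\E f(w-\gamma u)-f(w)|\le M/2 .
\]
Consequently
\[
\sup_w\E f(w-\zeta_1u)\le(1+2C\|u\|_2^3)\sup_w\E f(w-\gamma u).
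\]
Use this to replace the variables $\zeta_i$, $i\notin S$, by Gaussian ones, one at a time. The total error in the logarithm is at most $2C\eta\|U\|_{\HS}^2$. Integrating out the Gaussian variables gives the claim.

(ii) We may assume $\Delta\ne0$. Let $s=2b\|\Delta\|$. The inequality $\|u+v\|_2^2\ge(1-s)\|u\|_2^2-\|v\|_2^2/s$ and H\"older's inequality give
\[
L(U+\Delta)\le L(U)^{1-s}\big(\E e^{\|\Delta^\top\zeta\|_2^2/(2s^2)}\big)^s .
\]
Write the exponential as a Gaussian average of exponentials of linear forms, and use $\E e^{t\zeta_1}\le e^{b^2t^2/2}$. This bounds the last expectation by $\det(1-b^2\Delta^\top\Delta/s^2)^{-1/2}\le e^{k/4}$. Finally, $L(U)\ge e^{-\|U\|_{\HS}^2/2}$ by Jensen's inequality.
\end{proof}

In the next lemma, $B$ stands for the localized part of $k$ singular vectors, and $T$ specifies the linear combinations of them that we test. The constant must not depend on the dimensions.

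\begin{lemma}\label{lem:choice}
There is $C_0=C_0(x,y)>0$ with the following property. Let $m\ge k$, let $\delta\in(0,1)$, and let $B\in\R^{m\times k}$ satisfy $\|B\|\le1$. Put $\beta=1-B^\top B$. Then there is $T\in\R^{k\times k}$ with $\|T\|^2\le g_+/\delta$ such that $G=g_-+T^\top\beta T$ is diagonal, $G\preceq g_+$, and
\begin{equation}\label{eq:choice}
-\log L\big(BT(1+G)^{-1/2}\big)-\frac x2\|BT\|_{\HS}^2+\tr K_x(x(1+G))\ge k\big(\I_\xi(x)-C_0\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $T$ on the right by an orthogonal matrix does not change \eqref{eq:choice}, so we may ignore the requirement that $G$ be diagonal. By continuity and compactness, we may assume that $B$ has rank $k$. Write $B=ZF$, with $Z$ an isometry and $F$ invertible.

\emph{Step 1: a convex set.} Let $\mathcal C$ be the closed convex hull of the pairs $(D(\nu),Z^\top\Cov(\nu)Z)$, where $\nu$ ranges over measures on $\R^m$ with $D(\nu)\le kg_+/\delta$. This set is compact. We claim that
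\begin{equation}\label{eq:hull}
d+\tr K_x(H)\ge k\I_\xi(x)\qquad\text{for all }(d,H)\in\mathcal C.
\end{equation}
It suffices to treat a convex combination, with weights $\alpha_1,\dots,\alpha_l$, of the pairs of $\nu_1,\dots,\nu_l$. The measure $\tilde\nu=\sum_i\alpha_i\nu_i^{\otimes M}$ has $D(\tilde\nu)\le Md$. Compress its covariance by $M$ copies of $Z$. The result is the direct sum $H^{\oplus M}$ plus a matrix of rank at most $l$, which comes from the means. By interlacing, $\lambda_j(\tilde\nu)\le\lambda_{j+l}(H^{\oplus M})$ for $j\le Mk-l$. So \eqref{eq:rate} gives
\[
(Mk-l)\I_\xi(x)\le Md+M\tr K_x(H).
\]
Letting $M\to\infty$ proves \eqref{eq:hull}.

\emph{Step 2: a response to each covariance.} Let $H$ have eigenvalues $h_1\ge\dots\ge h_k$ and orthonormal eigenvectors $e_1,\dots,e_k$. Apply the Gram--Schmidt process to $F^{-1}e_1,\dots,F^{-1}e_k$, for the inner product given by $\beta+\delta$, and call the resulting vectors $w_j$. Let $T=T(H)$ have columns $((\bar h_j-\ell_-)/x)^{1/2}w_j$. With $P=T^\top T$ and $G=g_-+T^\top\beta T$, we have
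\begin{equation}\label{eq:diag}
x(1+G+\delta P)=\diag(\bar h_j).
\end{equation}
In particular $G\preceq g_+$ and $\|T\|^2\le g_+/\delta$. Moreover,
\[
TT^\top=\frac1x\int_{\ell_-}^{\ell_+}\sum_{j:\ h_j>t}w_jw_j^\top\,dt .
\]
The integrand has norm at most $1/\delta$. It depends only on the spectral subspace of $H$ for $(t,\infty)$, and it is continuous in $H$ as long as $t$ is not an eigenvalue. So $TT^\top$ is a well-defined continuous function of $H$. The same is true of
\[
\Xi(H)=FT(1+G)^{-1}T^\top F^\top=F(1+g_-+TT^\top\beta)^{-1}TT^\top F^\top .
\]

We now show that
\begin{equation}\label{eq:response}
\tfrac12\tr(\Xi(H)H)-\tfrac x2\|BT\|_{\HS}^2+\tr K_x(x(1+G))\ge\tr K_x(H)-C_0\delta k .
\end{equation}
Put $Y=FT$ and $\Theta=\diag(x/\bar h_j)$. By \eqref{eq:diag},
\[
(1+G)^{-1}=(\Theta^{-1}-\delta P)^{-1}\succeq\Theta+\delta\Theta P\Theta .
\]
Column $j$ of $Y$ lies in the span of $e_1,\dots,e_j$. It vanishes unless $h_j>\ell_-$, in which case $h_j\ge\bar h_j$. Therefore
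\[
\tr(Y^\top HY\Theta)\ge x\|Y\|_{\HS}^2=x\|BT\|_{\HS}^2,\qquad Y^\top HY\succeq\ell_-Y^\top Y\succeq\ell_-(P-g_+),
\]
where the last step uses $Y^\top Y=P-T^\top\beta T$. The diagonal entries of $\Theta$ lie in $[x,1]$, so
\[
\tr(\Xi(H)H)=\tr\big(Y^\top HY(1+G)^{-1}\big)\ge x\|BT\|_{\HS}^2+\delta\ell_-\big(x^2\tr P^2-g_+\tr P\big).
\]
Since $K_x$ is Lipschitz, \eqref{eq:diag} and the monotonicity of eigenvalues give
\[
\tr K_x(x(1+G))\ge\tr K_x(H)-C\delta\tr P .
\]
The two displays imply \eqref{eq:response}, because $c\tr P^2-C\tr P\ge-C^2k/(4c)$.

\emph{Step 3: a fixed point.} Map $(d,H)\in\mathcal C$ to the point of $\mathcal C$ nearest to $(d-1,H-\Xi(H)/2)$. By Brouwer's theorem this map has a fixed point $(d_*,H_*)$. With $\Xi=\Xi(H_*)$, this means that
\[
d+\tfrac12\tr(\Xi H)\ge d_*+\tfrac12\tr(\Xi H_*)\qquad\text{for all }(d,H)\in\mathcal C .
\]
Take $T=T(H_*)$. Applying \eqref{eq:gibbs} and optimizing over the center gives
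\[
-\log L\big(BT(1+G)^{-1/2}\big)=\inf_\nu\Big(D(\nu)+\tfrac12\tr\big(\Xi Z^\top\Cov(\nu)Z\big)\Big).
\]
The measure $\mu^{\otimes m}$ gives the value $\frac12\tr\Xi\le kg_+/\delta$, so only measures with $D(\nu)\le kg_+/\delta$ matter. Hence the infimum is at least $d_*+\frac12\tr(\Xi H_*)$. Now \eqref{eq:response} and \eqref{eq:hull} give \eqref{eq:choice}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix $\delta\in(0,1)$. Since $k=o(n)$, we can let $\kappa=\kappa_n$ tend to $0$ so slowly that the exceptional probability in Lemma \ref{lem:bulk} is eventually below $e^{-MkN}$ for every fixed $M$. Let $\mathcal E$ be the event that $\lambda_k(W)\le x$ and the conclusion of that lemma holds. It suffices to bound $\PP(\mathcal E)$. Put
\[
\alpha=\frac{k+\log n}n,\qquad\eta=\alpha^{1/8},\qquad\varepsilon=\max(\alpha^{1/4},\kappa^{1/2}),\qquad m=\lceil k/\eta^2\rceil=o(n).
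\]

For $S\subset[n]$ of size $m$ and $U\in\R^{n\times k}$, let $g_j(U)$ be the squared norm of column $j$ of $U_{S^c}$. Let $\mathcal U_S$ be the deterministic set of matrices $U$ such that $\|U_S\|_{\HS}^2\le2g_+k/\delta$, every $g_j(U)$ lies in $[g_-/2,2g_+]$, and
\begin{equation}\label{eq:good}
\log L(U)+\frac x2\|U\|_{\HS}^2+\frac y2\sum_{j=1}^k\Big(\Omega(x)+1+\log\frac{g_j(U)}y\Big)\le-k\big(\I_\xi(x)-2C_0\delta\big).
\end{equation}

\emph{Step 1: the test matrix.} Fix a realization in $\mathcal E$, and put $\Theta=(W-x)_++\varepsilon$. Then, uniformly on $\mathcal E$,
\begin{equation}\label{eq:theta}
N^{-1}\tr\Theta^{-1}=g_-+o(1),\qquad\log\det\Theta\le n(\Omega(x)+o(1)).
\end{equation}
The first estimate follows from Lemma \ref{lem:identity}, since $1/((t-x)_++\varepsilon)$ has total variation $1/\varepsilon$ and $\kappa/\varepsilon\to0$. For the second, use $(t-x)_+\le\max(t,a)-x$, and control the large eigenvalues by $\tr W\le Cn$.

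Let $V$ be an isometry onto the span of the $k$ lowest eigenvectors of $W$. At most $k/\eta^2$ rows of $V$ have norm larger than $\eta$. Choose a set $S$ of size $m$ containing them. Apply Lemma \ref{lem:choice} to $B=V_S$, obtaining $T$ and $G$. Define
\[
U=VT+\Gamma,
\]
where the columns of $\Gamma$ are independent centered Gaussian vectors with covariance $(N\Theta)^{-1}$.

This covariance has norm at most $1/(\varepsilon N)$. By the standard norm bounds for Gaussian matrices, for any fixed isometry $Q$ with $l$ columns,
\[
\|Q^\top\Gamma\|^2\le\frac{C(l+k+\log n)}{\varepsilon N},\qquad\|\Gamma^\top\Gamma-N^{-1}\tr\Theta^{-1}\|\le\frac{C\sqrt\alpha}\varepsilon
\]
with probability at least $1-n^{-2}$. So with probability at least $1/2$, the norms of $\Gamma_S$, of $V^\top\Gamma$, of $\Gamma^\top\Gamma-g_-$ and of all rows of $\Gamma$ are $o(1)$. In that case
\[
\|U_S-BT\|=o(1),\qquad\|U_{S^c}^\top U_{S^c}-G\|=o(1),\qquad\max_{i\notin S}\|U_i\|_2=o(1).
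\]
Then $g_j(U)=G_{jj}+o(1)$ and $\|U\|_{\HS}^2=\|BT\|_{\HS}^2+\tr G+o(k)$. The two parts of Lemma \ref{lem:lind} give
\[
\log L(U)\le\log L\big(BT(1+G)^{-1/2}\big)-\tfrac12\log\det(1+G)+o(k).
\]
Now Lemma \ref{lem:identity} and \eqref{eq:choice} imply \eqref{eq:good}. Thus, for large $n$, we have $U\in\mathcal U_S$ with probability at least $1/2$ over $\Gamma$.

\emph{Step 2: integration.} Since $(W-x)_+V=0$,
\[
\tr\Gamma^\top\Theta\Gamma\ge\tr U^\top(W-x)_+U\ge\tr U^\top(W-x)U .
\]
Together with \eqref{eq:theta}, this bounds the density of $U$. We obtain the pointwise inequality
\[
1_{\mathcal E}\le2\Big(\frac N{2\pi}\Big)^{nk/2}e^{nk(\Omega(x)+o(1))/2}\sum_{|S|=m}\int_{\mathcal U_S}e^{-\frac N2\tr U^\top(W-x)U}\,dU .
\]
Take expectations, and use \eqref{eq:anneal}, \eqref{eq:good} and $yN=n+o(n)$. This gives
\[
\PP(\mathcal E)\le e^{-kN(\I_\xi(x)-2C_0\delta-o(1))}\sum_{|S|=m}\Big(\frac n{2\pi e}\Big)^{nk/2}\int_{\mathcal U_S}\prod_{j=1}^kg_j(U)^{-n/2}\,dU .
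\]
In polar coordinates, each column of $U_{S^c}$ contributes at most $(2\pi e/n)^{(n-m)/2}e^{o(n)}$ to the integral. The block $U_S$ ranges over a ball of volume at most $(C/(\delta m))^{mk/2}$. So the sum is at most
\[
\binom nm\Big(\frac{Cn}{\delta m}\Big)^{mk/2}e^{o(kn)}=e^{o(kn)},
\]
because $m=o(n)$. Finally let $\delta\to0$.
\end{proof}

\section{Planted subspaces}\label{sec:lower}

We now show that every candidate in \eqref{eq:rate} can be realized. Constants in this section may also depend on $\nu$.

\begin{proposition}\label{prop:lower}
Fix $m\ge r\ge1$, a measure $\nu$ on $\R^m$ with $D(\nu)<\infty$, a level $x\in(0,a)$ and $\varepsilon>0$. Let $k=rM$, where $M$ is an integer with $1\le M=o(n)$. Assume that $M\to\infty$ or that $\E\xi\ne0$. Then
\[
\PP\big(\corank_{x+\varepsilon}A\ge(1-\varepsilon)k\big)\ge\exp\Big(-MN\Big(D(\nu)+\sum_{j=1}^rK_x(\lambda_j(\nu))+o(1)\Big)\Big).
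\]
\end{proposition}

Split a standardized row as $\zeta=(\zeta^0,\zeta')\in\R^{mM}\times\R^{n'}$, where $n'=n-mM$. The first part will have law $\nu^{\otimes M}$, whose mean we call $\theta$. Let $Z$ be the $mM\times k$ isometry formed by the $r$ lowest eigenvectors of $\Cov\nu$ in each of the $M$ blocks. Let $\ell_1,\dots,\ell_k$ be the corresponding eigenvalues. Put
\[
Y=Z^\top(\zeta^0-\theta),\qquad R=(Y,\zeta')\in\R^{k+n'},
\]
and let $\widehat W$ be the average of $RR^\top$ over the $N$ rows. Thus $\widehat W$ is a function of $A$. Define
\[
g_j=\bar\ell_j/x-1,\qquad d_j=\sqrt{(\bar\ell_j-\ell_-)(\ell_+-\bar\ell_j)}.
\]
Note that $d_j=0$ unless $\ell_j=\bar\ell_j$. By \eqref{eq:roots},
\begin{equation}\label{eq:dj}
\frac{x+d_j^2}{\bar\ell_j}=\ell_-+\ell_+-\bar\ell_j=1-y-xg_j .
\end{equation}

Let $\eta=((k+\log n)/n)^{1/4}$. Let $\mathcal G$ be the set of matrices $U=(u_1,\dots,u_k)\in\R^{n'\times k}$ with
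\[
\|U^\top U-1\|\le\eta,\qquad\max_i\|U_i\|_2\le\eta,\qquad\|U^\top\one\|_2\le\eta\sqrt n .
\]
A matrix with independent $N(0,1/n')$ entries lies in $\mathcal G$ with probability $1-o(1)$. For $U\in\mathcal G$, let $\hat u_j$ be the columns of the isometry $U(U^\top U)^{-1/2}$. Let $e_j$ be the standard basis of $\R^k$. Let $\Sigma_U$ act on the plane spanned by $(e_j,0)$ and $(0,\hat u_j)$ by the matrix
\begin{equation}\label{eq:block}
\begin{pmatrix}\ell_j&d_j\\d_j&\ell_-+\ell_+-\bar\ell_j\end{pmatrix},
\end{equation}
and as the identity on the orthogonal complement of these $k$ planes. If $\ell_j\in[\ell_-,\ell_+]$, the eigenvalues of \eqref{eq:block} are $\ell_\pm$. The matrix is $\diag(\ell_j,\ell_+)$ if $\ell_j<\ell_-$, and $\diag(\ell_j,\ell_-)$ if $\ell_j>\ell_+$. In all cases $\lambda_k(\Sigma_U)\le\ell_-$.

\begin{lemma}\label{lem:plant}
For large $n$ and each $U\in\mathcal G$ there is a law $\nu_U$ for the row $\zeta$ such that
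\[
D(\nu_U)\le MD(\nu)+\frac12\sum_{j=1}^k\big(\log(1+g_j)-xg_j-y\big)+o(k),
\]
and under which $R$ satisfies \eqref{eq:h1} and \eqref{eq:h2} with $\Sigma=\Sigma_U$. All estimates are uniform in $U$.
\end{lemma}

\begin{proof}
The matrix $H=1-U\diag(g_j/(1+g_j))U^\top$ has spectrum in $[c,1]$. Write $H=F\diag(s_i)F^\top$, where $F$ is lower triangular with unit diagonal. We have $1/(H^{-1})_{ii}\le s_i\le H_{ii}$ and $H^{-1}-1\preceq C(1-H)$. Therefore $\|F\|\le C$ and
\begin{equation}\label{eq:chol}
0\le\sum_{l<i}F_{il}^2s_l=H_{ii}-s_i\le1-s_i\le C\|U_i\|_2^2 .
\end{equation}

Sample $\zeta^0$ from $\nu^{\otimes M}$, and put $Y'=U\diag(d_j/\bar\ell_j)Y$. For $i=1,\dots,n'$ in turn, set
\[
f_i=Y'_i+\sum_{l<i}F_{il}\epsilon_l,\qquad\tilde f_i=f_i\,1_{\{|f_i|\le1/(2b)\}},
\]
sample $\zeta'_i$ from the probability measure $(1+\tilde f_it)\,\mu(dt)$, and put $\epsilon_i=\zeta'_i-\tilde f_i$. This defines $\nu_U$.

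The $\epsilon_i$ are bounded martingale differences, and $Y$ consists of independent bounded centered blocks. So linear forms in $(Y,\epsilon)$ are uniformly subgaussian. By \eqref{eq:chol}, $\E|f_i|^s\le C\|U_i\|_2^s$ for $1\le s\le8$. In particular $\E\epsilon_i^2=1+O(\eta)$. We have
\[
R=R_0+\Delta,\qquad R_0=(Y,\,Y'+F\epsilon),\qquad\Delta=(0,\,\tilde f-f).
\]
The vector $F\epsilon$ is uncorrelated with $Y$, and its covariance is $H+o(1)$ in operator norm. By \eqref{eq:dj}, $\E R_0R_0^\top=\Sigma_U+o(1)$. Since $(\tilde f_i-f_i)^2\le4b^2f_i^4$,
\[
(\E\|\Delta\|_2^4)^{1/2}\le C\sum_i\|U_i\|_2^4=o(k).
\]
This proves \eqref{eq:h1}.

The conditional relative entropy of $\zeta'_i$ is at most $f_i^2/2+C|f_i|^3$, and $\sum_i\E|f_i|^3=o(k)$. By \eqref{eq:chol}, $\sum_i(1-s_i)=-\log\det H+o(k)$. Hence
\begin{align*}
\sum_i\E f_i^2&=\E\|Y'\|_2^2+\tr(H-1)-\log\det H+o(k)\\
&=\sum_{j=1}^k\Big(\frac{d_j^2}{\bar\ell_j}+\frac x{\bar\ell_j}-1+\log(1+g_j)\Big)+o(k).
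\end{align*}
The bound on $D(\nu_U)$ follows from the chain rule and \eqref{eq:dj}.

Finally, $\|Y\|_2^2\le Ck$ and $\|\zeta'\|_2^2\le b^2n$, so it is enough to check \eqref{eq:h2} for $\zeta'$. Under the product measure, the Hanson--Wright inequality \cite{RV13} gives
\[
\PP\big(|\zeta'^\top B\zeta'-\tr B|>tn\big)\le2e^{-c(t)n}\qquad(\|B\|\le1,\ t>0).
\]
As $D(\nu_U)=o(n)$, this event has probability $o(1)$ under $\nu_U$, by \eqref{eq:event}. The quadratic form is bounded by $Cn$, so \eqref{eq:h2} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\pi$ be the density of a matrix with independent $N(0,1/n')$ entries, conditioned to lie in $\mathcal G$. Let $\mathbb Q$ be the law of $(U,A)$ obtained by drawing $U$ from $\pi$, and then drawing the standardized rows of $A$ independently from $\nu_U$.

\emph{Step 1: the event is typical under $\mathbb Q$.} Put $w=(Z^\top(\theta+\vartheta\one),\,\vartheta\one)\in\R^{k+n'}$. For $v=(v^0,v')\in\R^{k+n'}$, the inner product of a row of $A/\sigma$ with $(Zv^0,v')$ equals $\langle R+w,v\rangle$. By the min--max principle, $\corank_{x+\varepsilon}A$ is at least the number of eigenvalues not exceeding $x+\varepsilon$ of the compression of $\widehat W$ to $w^\perp$.

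The projection of $R$ to $w^\perp$ still satisfies the hypotheses of Lemma \ref{lem:spike}, with the compression of $\Sigma_U$. That compression has at least $k-1$ eigenvalues not exceeding $\ell_-$. If $\vartheta\ne0$, then $\|w\|_2\ge c\sqrt n$, while the projection of $w$ to the sum of the planes in \eqref{eq:block} has norm $o(\sqrt n)$. In that case the compression has $k$ eigenvalues not exceeding $\ell_-+o(1)$. Under either assumption of the proposition, Lemma \ref{lem:spike}(ii) shows that
\[
\mathcal F=\{\corank_{x+\varepsilon}A\ge(1-\varepsilon)k\}
\]
has $\mathbb Q$-probability $1-o(1)$.

\emph{Step 2: recovering $U$ from $A$.} Fix $\gamma\in(0,1)$. Put $\Theta=(\widehat W-x)_++\gamma$, and let $\Theta'$ be its lower right $n'\times n'$ block. Define
\[
v_j=v_j(u_j)=\Big(-\frac{d_j}{x\sqrt{g_j}}\,e_j,\ \sqrt{g_j}\,u_j\Big).
\]
Let $\chi(U\mid A)$ be the probability density in $U$ proportional to $\exp(-\frac N2\sum_jv_j^\top\Theta v_j)$. Completing the square and using $\Theta\succeq0$, we see that the integral of the $j$-th factor is at most $(2\pi/(Ng_j))^{n'/2}(\det\Theta')^{-1/2}$. On $\mathcal G$ we have $\log\pi(U)\le\frac{n'k}2\log\frac{n'}{2\pi e}+o(kn)$. Therefore
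\begin{equation}\label{eq:decode}
\E_{\mathbb Q}\log\frac{\pi(U)}{\chi(U\mid A)}\le\frac N2\sum_{j=1}^k\Big(\E_{\mathbb Q}\,v_j^\top\Theta v_j-y-y\log\frac{g_j}y\Big)-\frac k2\,\E_{\mathbb Q}\log\det\Theta'+o(kN).
\end{equation}
Lemma \ref{lem:spike}(i), interlacing and $\Theta\succeq\gamma$ give $\E_{\mathbb Q}\log\det\Theta'\ge n(\Omega(x)-o(1))$.

The vectors $\hat v_j=v_j(\hat u_j)$ are orthogonal and have bounded norm. They lie in $\ker(\Sigma_U-\ell_-)\oplus\ker(\Sigma_U-\ell_+)$. The matrices with columns $v_j$ and $\hat v_j$ differ by $o(1)$ in operator norm. By \eqref{eq:block} and \eqref{eq:dj},
\[
\hat v_j^\top(\Sigma_U-x)\hat v_j=-\frac{d_j^2}x+g_j(1-y-\bar\ell_j)=y .
\]
Write $\Theta=(\widehat W-x)+(x-\widehat W)_++\gamma$. Using \eqref{eq:h1} for the first term and Lemma \ref{lem:spike}(iii) for the second, we get
\[
\sum_j\E_{\mathbb Q}\,v_j^\top\Theta v_j\le k(y+C\gamma+o(1)).
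\]

\emph{Step 3: change of measure.} Let $\PP\otimes\chi$ be the law under which $A$ has its original distribution and $U$ is then drawn from $\chi(\cdot\mid A)$. Combining Lemma \ref{lem:plant}, \eqref{eq:decode} and Lemma \ref{lem:identity},
\begin{align*}
\frac1N\KL(\mathbb Q\,\|\,\PP\otimes\chi)&=\E_{\mathbb Q}D(\nu_U)+\frac1N\,\E_{\mathbb Q}\log\frac{\pi(U)}{\chi(U\mid A)}\\
&\le MD(\nu)+\frac12\sum_j\Big(\log(1+g_j)-xg_j-y\Big(\Omega(x)+1+\log\frac{g_j}y\Big)\Big)\\
&\qquad+k(C\gamma+o(1))\\
&=MD(\nu)+\sum_{j=1}^kK_x(\ell_j)+k(C\gamma+o(1)).
\end{align*}
Apply \eqref{eq:event} to $\mathcal F$, and let $\gamma\to0$.
\end{proof}

\section{Proof of main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Proposition \ref{prop:upper}. For the lower bound, fix $m,r,\nu$ and a small $\varepsilon>0$. Apply Proposition \ref{prop:lower} at level $x-\varepsilon$, with $M=\lceil k/((1-\varepsilon)r)\rceil$. Since $k\to\infty$,
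\[
\limsup-\frac1{kN}\log\PP(\corank_xA\ge k)\le\frac1{(1-\varepsilon)r}\Big(D(\nu)+\sum_{j=1}^rK_{x-\varepsilon}(\lambda_j(\nu))\Big).
\]
Let $\varepsilon\to0$ and take the infimum.

Continuity was noted in Section \ref{sec:pre}. Taking $\nu=\mu$ gives $\I_\xi\le\I_{\Gau}$. By Proposition \ref{prop:general}(i), $D(\nu)$ is at least $c_1$ times the number of eigenvalues below $1-y$, where $c_1=c_1(\xi,y)>0$. By \eqref{eq:roots}, every other eigenvalue has $K_x=\I_{\Gau}(x)$. Hence
\[
\min(c_1,\I_{\Gau}(x))\le\I_\xi(x)\le\I_{\Gau}(x).
\]
By \eqref{eq:gauss}, this proves positivity, and also equality near $a$.

In the same way, Proposition \ref{prop:general}(ii) gives $\I_\xi(x)\ge\min(\log(1/\rho'),K_x(\delta))$. By \eqref{eq:blow}, $\liminf_{x\downarrow0}\I_\xi(x)\ge\log(1/\rho)$. If $\rho>0$, the point mass at a heaviest atom of $\mu$ shows that $\I_\xi\le\log(1/\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bern}]
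Let $\I_1(x)$ be the minimum in the statement. Equivalently,
\[
\I_1(x)=\min_{t\ge0}\big(J(t)+K_x(t/\sigma^2)\big).
\]
It is the infimum in \eqref{eq:rate} restricted to $m=r=1$. So $\I_\xi(x)\le\I_1(x)\le J(0)<\log2$.

If $p\le1/6$, put $x_0=a$. Otherwise use \eqref{eq:blow} to choose $x_0$ such that $K_x(\delta_p/\sigma^2)\ge\log2$ for $x<x_0$. For any $\nu$ on $\{0,1\}^m$ with covariance eigenvalues $\lambda_j$, Proposition \ref{prop:entropy} gives
\[
D_p(\nu)+\sum_{j=1}^rK_x(\lambda_j/\sigma^2)\ge\sum_{j=1}^r\Big(J(\lambda_j)1_{\{\lambda_j\le\delta_p\}}+K_x(\lambda_j/\sigma^2)\Big)\ge r\I_1(x).
\]
Thus $\I_\xi(x)=\I_1(x)$ for $x<x_0$.

Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant. The first case is Theorem \ref{thm:main}. In the second, the upper bound is Proposition \ref{prop:upper}. For the lower bound, note that $\E\xi\ne0$. Apply Proposition \ref{prop:lower} at level $x-\varepsilon$, with $m=r=1$, $M=k$ and $\varepsilon<1/k$, and let $\varepsilon\to0$.
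\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Put $v=q(1-q)$. We may assume that the event $\{\|PX-w\|_2^2\le kv\}$ has positive probability. Let $\nu$ be the law of $X$ conditioned on it. The probability of the event is $e^{-D_p(\nu)}$, and
\[
\sum_{i=1}^k\lambda_i(\nu)\le\tr(P\Cov\nu)\le kv .
\]
If $q=0$, Proposition \ref{prop:entropy} applies directly. Let $q>0$. The tangent line to $J$ at $v$ lies below $J$. If $\delta_p<\infty$ and $q\le q_0$ with $q_0$ small, this line is also negative on $[\delta_p,\infty)$, because $j(0+)=\infty$. So Proposition \ref{prop:entropy} gives
\[
D_p(\nu)\ge\sum_{i=1}^k\big(J(v)-j(v)(\lambda_i(\nu)-v)\big)\ge kJ(v)=k\kl(q\|p).
\]
If $P$ projects onto the first $k$ coordinates and $w=qP\one$, the event is $\{X_1+\dots+X_k\le qk\}$. Its probability is $e^{-k\kl(q\|p)-o(k)}$.
\end{proof}

\appendix
\section{Spiked covariance matrices}

We prove Lemma \ref{lem:spike} by the usual resolvent method, measuring errors in the trace norm.

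\begin{proof}[Proof of Lemma \ref{lem:spike}]
The Marchenko--Pastur theorem holds for independent copies of any vector $R$ such that $(R^\top BR-\tr B)/N\to0$ in probability for every bounded sequence of complex matrices $B$; see \cite{Ya}. So (i) follows from \eqref{eq:h2}.

Let $Q$ be an isometry onto the range of $\Sigma-1$, and put $\Sigma_Q=Q^\top\Sigma Q$, so that $\Sigma Q=Q\Sigma_Q$. By \eqref{eq:h1} and the inequalities of Minkowski and Cauchy--Schwarz,
\begin{equation}\label{eq:app}
\E\|B_1^\top R\|_2^4\le Ck^2,\qquad\|B_1^\top(\E RR^\top-\Sigma)B_2\|_*=o(k),
\end{equation}
uniformly over complex matrices $B_1,B_2$ of bounded norm with at most $2k$ columns.

Fix $z\notin\R$. Let $\mathsf G=(\widehat W-z)^{-1}$, and let $\mathsf G_1$ be the resolvent with the first sample $R$ omitted. Put $\tau=(1+R^\top\mathsf G_1R/N)^{-1}$. Then $|\tau|\le|z|/|\operatorname{Im}z|$, and
\[
\mathsf GR=\tau\mathsf G_1R,\qquad\mathsf G-\mathsf G_1=-\frac\tau N\,\mathsf G_1RR^\top\mathsf G_1 .
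\]
By (i) and \eqref{eq:h2}, $\tau$ tends to $\tau_0=1/(1+y\m(z))$ in $L^2$. By \eqref{eq:app}, the rank-one matrix $Q^\top(\mathsf G-\mathsf G_1)Q$ has mean square norm $O(k^2/N^2)$. The Efron--Stein inequality then gives
\[
\E\|Q^\top(\mathsf G-\E\mathsf G)Q\|_{\HS}^2\le Ck^2/N=o(k),
\]
so this matrix has expected trace norm $o(k)$.

Next, $1+z\E\mathsf G=\E\,\mathsf G\widehat W=\E\,\tau\mathsf G_1RR^\top$. Compress this identity by $Q$. By \eqref{eq:app} we may replace $\tau$ by $\tau_0$, then $\E RR^\top$ by $\Sigma$, and then $\mathsf G_1$ by $\mathsf G$, each at a cost $o(k)$ in trace norm. Thus
\[
\|Q^\top(\E\mathsf G)Q\,(\tau_0\Sigma_Q-z)-1\|_*=o(k).
\]
The imaginary parts of $\tau_0$ and $z$ have opposite signs, so $\|(\tau_0\Sigma_Q-z)^{-1}\|\le1/|\operatorname{Im}z|$. It follows that
\[
\E\|Q^\top\mathsf GQ-(\tau_0\Sigma_Q-z)^{-1}\|_*=o(k).
\]

For $\ell\ge0$, the function
\[
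z\mapsto\frac1{\tau_0\ell-z}=\frac{1+y\m(z)}{\ell-\phi(z)},\qquad\phi(z)=z(1+y\m(z)),
\]
preserves the upper half-plane and is asymptotic to $-1/z$. It is therefore the Stieltjes transform of a probability measure $\varrho_\ell$. The functions $t\mapsto1/(t-z)$ span a dense subspace of $C_0(\R)$. Hence, for every $f\in C_0(\R)$,
\begin{equation}\label{eq:spectral}
\E\|Q^\top f(\widehat W)Q-F(\Sigma_Q)\|_*=o(k),\qquad\text{where }F(\ell)=\int f\,d\varrho_\ell .
\end{equation}
The function $\phi$ is negative on $(-\infty,0)$ and has positive derivative on $[0,a)$. By Lemma \ref{lem:identity}, $\phi(x)=\ell_-$. So the only mass of $\varrho_\ell$ in $(-\infty,a)$ is an atom at the solution $t\in[0,a)$ of $\phi(t)=\ell$, if there is one. Its weight is $(1+y\m(t))/\phi'(t)$.

For (ii), we may assume $x+\varepsilon<a$. Choose $f\ge0$ equal to $1$ on $[0,x+\varepsilon/2]$ and vanishing on $[x+\varepsilon,\infty)$. For large $n$, at least $k_1$ eigenvalues of $F(\Sigma_Q)$ exceed a constant $c>0$. If $l$ eigenvalues of $\widehat W$ are at most $x+\varepsilon$, then $Q^\top f(\widehat W)Q$ has rank at most $l$. The trace norm in \eqref{eq:spectral} is then at least $c(k_1-l)$. Markov's inequality gives (ii).

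For (iii), choose $f$ equal to $(x-t)_+$ on $[0,\infty)$. Then $F(\ell_-)=F(\ell_+)=0$. Since $\ell_\pm\ne1$, the vectors $v_j$ lie in the range of $Q$, and \eqref{eq:spectral} gives the claim.
\end{proof}

\end{document}
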